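# Nonconvex Least Squares and the Risk Minimizing Model in High-Dimensional Linear Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which variables belong to the best subset when nothing is assumed about the size of the nonzero regression coefficients. The rows of the $n\times p$ design are independent and Gaussian, and the coefficients and errors do not depend on the design. Our main theorem concerns least squares over an arbitrary, possibly nonconvex, set. At a global minimizer, the sample covariances of the residual with the explanatory variables are proportional to the population covariances, with high probability. The error in every coordinate is at most of order $\{\log(np)/n\}^{1/2}$ times the root prediction error, whatever the complexity of the set. The proportionality factor is at least half the ratio of training error to prediction error. This gives coordinatewise error bounds for the best subsets of all sizes when $p/n\to c<1$, and of sizes up to order $n/\log p$ when $p\ge n$. For Gaussian designs, it also settles a conjecture of Imori, Katayama and Wakaki. If $p/n\to c<1$, then with probability tending to 1 the risk minimizing model contains every variable whose $F$ statistic in the full model exceeds a constant times $M^2+\log n$. Here $M$ is the largest normalized $\ell_1$ norm of a row of the precision matrix. For well-conditioned covariance matrices, this threshold is optimal up to a logarithmic factor.

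AMS 2020 *subject classifications*: Primary 62J05; Secondary 62J07, 60G15.

*Key words*: Best subset selection; Gaussian comparison; high-dimensional analysis; nonconvex least squares; screening.

## 1 Introduction

In regression with many explanatory variables, a few effects are often large, while many others lie near the noise level. The model of all nonzero coefficients cannot then be identified, and the natural target is the model that minimizes the prediction risk. This model is the solution of a search over $2^p$ subsets, as are the models chosen by Mallows' $C_p$ and by the AIC. It is basic to ask whether such a search at least keeps the variables that are clearly significant.

Imori, Katayama & Wakaki (hereafter IKW) rank the variables by the increase in the residual sum of squares caused by deleting each from the full model. Related methods appear in Nishii et al. (1988), Zheng & Loh (1995) and Bai et al. (2026). For $p/n\to c<1$, IKW show that the top of this ranking is the risk minimizing model, under an eigenvalue condition and a gap condition that makes every nonzero coefficient large. They note that the gap may fail for real data. In their Section 5 they conjecture that, under suitable assumptions, the risk minimizing model still contains the highly ranked variables.

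The existing selection theory for best subsets also relies on a gap or margin condition (Shen et al., 2012; Guo et al., 2020; Zhu & Wu, 2021; Roy et al., 2022; Gao & Aragam, 2025). Without one, we need a bound for a single coordinate of a nonconvex estimator. Bounds on the prediction loss do not suffice, since they allow the error of all $p$ coordinates to fall on one variable.

For Gaussian designs and *convex* penalties, there is a precise coordinatewise theory (Javanmard & Montanari, 2018; Bellec & Zhang, 2022, 2023; Celentano et al., 2023). It shows that the sample covariance between the residual and a variable is a common multiple of the population covariance, plus an approximately normal error. The results that we know for nonconvex problems need restricted strong convexity (Loh & Wainwright, 2017) or a stability condition on the solution (Vilucchio et al., 2025). The best subset can jump under an arbitrarily small change of the data, and these results do not cover it.

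In the present paper, we show that the proportionality needs neither convexity nor stability. Under a Gaussian design, it holds at the global least squares solution over every set, at the price of a logarithmic factor. We also bound the proportionality factor from below. From this we obtain coordinatewise bounds for best subset selection, and we prove the conjecture of IKW for Gaussian designs with a nearly optimal threshold. The main tool is a comparison inequality for minima of Lipschitz functions of Gaussian vectors (Lemma 1).

Section 2 gives the model and the notation. Section 3 states the results, Section 4 applies them to three covariance structures, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model Frameworks and Screening Method

### 2.1 High-dimensional linear regression model

Let the rows of the $n\times p$ matrix $X$ be independent $N_p(0,\Sigma)$ vectors, where $n\ge2$. The matrix $\Sigma$ is positive definite and is scaled to have unit diagonal. We observe
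$$
y=\mu_*+\sigma_*\varepsilon,\qquad \mu_*=X\beta+\nu, \tag{1}
$$
where $\sigma_*>0$ and $\varepsilon\sim N_n(0,I_n)$ is independent of $X$. The vectors $\beta\in\mathbb R^p$ and $\nu\in\mathbb R^n$ are nonrandom and otherwise arbitrary. The term $\nu$ allows the mean to lie outside the column space of $X$. Given $X$, (1) is a model of the form considered by IKW.

We also write $y=X\beta+\boldsymbol e$. Theorems 1 and 2 use only that $\boldsymbol e$ is independent of $X$; it may be nonnormal or zero. For $b\in\mathbb R^p$, define the residual sum of squares and the prediction error by
$$
RSS(b)=\|y-Xb\|^2,\qquad PE(b)=(b-\beta)'\Sigma(b-\beta)+\|\boldsymbol e\|^2/n .
$$

A model is a subset $j$ of $j_F=\{1,\dots,p\}$, possibly empty, and $p_j$ is its size. Let $\hat b_j\in\mathbb R^p$ be the least squares estimator supported on $j$, and put $RSS(j)=RSS(\hat b_j)$. Let $\beta_j$ minimize $PE(b)$ over vectors supported on $j$. The $\ell$th coordinates of $\hat b_j$, $\beta_j$ and $\beta$ are written $\hat b_{j,\ell}$, $\beta_{j,\ell}$ and $\beta_\ell$.

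We call $j$ a *best subset* if it minimizes $RSS$ among the models of its size. The largest gain from adding one variable is
$$
D(j)=\max_{h\in j_F}\{RSS(j)-RSS(j\cup\{h\})\}.
$$

We consider models of size at most $k_n\le p$, under the following condition.

(A1) $\log p=o(n)$, and for some fixed $\eta\in(0,1)$ and all large $n$,
$$
(k_n+2)^{1/2}+\Big\{2\log\binom{p}{k_n}\Big\}^{1/2}\le(1-\eta)\,n^{1/2}.
$$

For $p\ge n$, this allows $k_n$ to be a small multiple of $n/\log p$. It allows $k_n=p$ in the high-dimensional framework of IKW, which is

(A2) $p/n\to c\in[0,1)$.

All parameters may vary with $n$.

### 2.2 Screening and the risk minimizing model

Let $P_j$ be the projection onto the columns of $X$ indexed by $j$. The risk of $j$, given $X$, is
$$
Risk(j)=\mu_*'(I_n-P_j)\mu_*+p_j\sigma_*^2 ,
$$
and $j_*$ denotes any minimizer over all $2^p$ models. For $N=n-p>0$, put
$$
\hat\sigma^2=\frac{RSS(j_F)}{N},\qquad T_\ell=\frac{RSS(j_F\setminus\{\ell\})-RSS(j_F)}{\hat\sigma^2}.
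$$
The screening method of IKW orders the variables by $T_\ell$. Their conjecture therefore asks how large $T_\ell$ must be to ensure that $\ell\in j_*$.

Let $\Omega=\Sigma^{-1}$, with $\ell$th column $\Omega_\ell$. The answer will involve
$$
M_\ell=\|\Omega_\ell\|_1/\Omega_{\ell\ell}^{1/2},\qquad M=\max_\ell M_\ell .
$$
Since $\Omega_{\ell\ell}\ge1$, we have $1\le M_\ell\le\|\Omega_\ell\|_1$.

## 3 Properties of Least Squares Solutions and Best Subsets

In this section, we give four theorems. The first compares the sample covariance $X'(y-Xb)/n$ of the explanatory variables and the residual with its population version $\Sigma(\beta-b)$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\mathcal B\subset\mathbb R^p$ be any nonempty, nonrandom set, and let $a_1,\dots,a_m$ be nonrandom vectors with $a_k'\Sigma a_k=1$. Let $t\ge0$ satisfy $t+\log(mn)\le n/C$. Then the following holds with probability at least $1-\exp(-t)$. For every $b\in\mathcal B$ with $PE(b)>0$ and
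$$
RSS(b)\le(1+1/n)\inf_{\tilde b\in\mathcal B}RSS(\tilde b), \tag{2}
$$
there is a number
$$
\kappa\ge\frac{RSS(b)}{2n\,PE(b)} \tag{3}
$$
such that
$$
\max_{k\le m}\Big|a_k'\Big\{\frac{X'(y-Xb)}{n}-\kappa\,\Sigma(\beta-b)\Big\}\Big|
\le C\Big[\frac{PE(b)\{t+\log(mn)\}}{n}\Big]^{1/2}. \tag{4}
$$

The proof is in Appendix A.1. The coordinate vectors give a bound in the maximum norm. No measure of the size or shape of $\mathcal B$ appears, and no eigenvalue of $\Sigma$ appears.

For comparison, a direct argument would bound one coordinate of $(X'X/n-\Sigma)(\beta-b)$ uniformly over $\mathcal B$. For $k$-sparse vectors and $\Sigma=I_p$, this costs a factor of order $\{k\log(ep/k)/n\}^{1/2}$, which does not tend to 0 when $k$ is proportional to $n$. In the convex problems that they treat, Bellec & Zhang (2023) and Celentano et al. (2023) obtain more than (4): they identify $\kappa$ through the degrees of freedom and give normal approximations.

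Next, we apply Theorem 1 to all best subsets at once. Let $\Sigma_{jj}$ be the principal submatrix indexed by $j$, and let $(\Sigma_{jj}^{-1})_\ell$ be the column of its inverse that corresponds to $\ell\in j$.

**Theorem 2.** Under (A1), there is a constant $C$, depending only on $\eta$, such that with probability tending to 1 every best subset $j$ with $p_j\le k_n$ satisfies
$$
|\hat b_{j,\ell}-\beta_{j,\ell}|\le C\,\|(\Sigma_{jj}^{-1})_\ell\|_1\,\frac{\{RSS(j)\log(np)\}^{1/2}}{n}\qquad(\ell\in j), \tag{5}
$$
$$
\frac{n(\hat b_{j,\ell}-\beta_\ell)^2}{\Omega_{\ell\ell}}\le C\Big\{M_\ell^2D(j)+\frac{RSS(j)}{n}\log(np)\Big\}\qquad(\ell\in j_F). \tag{6}
$$

The proof is in Appendix A.2. The size of $j$ may be chosen from the data in any way. If the $\ell_1$ norms in (5) are bounded, exhaustive search inflates the usual error of a fitted coefficient by at most a factor of order $\{\log(np)\}^{1/2}$. In contrast, protection against arbitrary selection rules can require a factor of order $p^{1/2}$ on some designs (Berk et al., 2013).

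Two consequences for penalized estimators are also proved in Appendix A.2. Neither needs a lower bound on the nonzero coefficients.

**Corollary 1.** Let $\nu=0$, $p\ge n$ and $\log p=o(n)$, and let $\beta$ have at most $n/(32\log p)$ nonzero coordinates. Let $j$ minimize $RSS(j)+K\sigma_*^2p_j\log p$, where $K\ge64$. Then, for an absolute constant $C$, with probability tending to 1,
$$
|\hat b_{j,\ell}-\beta_\ell|\le C\sigma_*\|\Omega_\ell\|_1(K\log p/n)^{1/2}\qquad(\ell\in j_F).
$$

A maximum norm bound of this type is known for the LASSO (Bellec & Zhang, 2022). For best subsets, the direct argument above gives it only for sparsity up to about $n^{1/2}$. The next corollary allows dense coefficients and any bounded coordinatewise penalty, including SCAD and MCP.

**Corollary 2.** Assume (A2) and $\nu=0$. Let $\pi:\mathbb R\to[0,\lambda]$ be nonrandom, with $\lambda\le n\sigma_*^2$. For a constant $C$ depending only on $c$, with probability tending to 1, every global minimizer $b$ of $RSS(b)+\sum_\ell\pi(b_\ell)$ satisfies
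$$
n(b_\ell-\beta_\ell)^2/\Omega_{\ell\ell}\le C\{M_\ell^2\lambda+(\sigma_*^2+\lambda p/n)\log n\}\qquad(\ell\in j_F).
$$

We now turn to the conjecture of IKW. Put $\sigma^2=\sigma_*^2+\|\nu\|^2/n$.

**Theorem 3.** Under (A2), there is a constant $C$, depending only on $c$, such that with probability tending to 1 the model $j_*$ contains every $\ell$ for which
$$
\max\Big\{T_\ell,\ \frac{n\beta_\ell^2}{\sigma^2\Omega_{\ell\ell}}\Big\}>C(M_\ell^2+\log n).
$$
The same holds for any minimizer over all models of $RSS(j)/\hat\sigma^2+2p_j$ ($C_p$) or of $n\log RSS(j)+2p_j$ (AIC).

The proof is in Appendix A.3. In particular, if $\gamma_n\ge C(M^2+\log n)$, the screened model $\{\ell:T_\ell>\gamma_n\}$ is contained in $j_*$ with probability tending to 1. This holds for all $\beta$ and $\nu$.

Finally, we show that both terms of the threshold are needed, and that $\beta$ cannot be allowed to depend on $X$.

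**Theorem 4.** Assume (A2), $p\to\infty$ and $\nu=0$.

(i) Let the eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a fixed $K$. There are a nonrandom $\beta$ and a constant $c_1>0$, depending only on $c$ and $K$, such that with probability tending to 1,
$$
j_*=\emptyset,\qquad \max_\ell T_\ell\ge c_1\Big\{\log p+\frac{M^2}{1+(p/n)\log n}\Big\}.
$$

(ii) Let $\Sigma=I_p$ and $c>0$. There are a vector $\beta=\beta(X)$ and a constant $c_1>0$, depending only on $c$, such that $j_*=\emptyset$ and $T_1\ge c_1n$ with probability tending to 1.

The proof is in Appendix A.4. By (i), the threshold $M^2+\log n$ is optimal within a factor of order $\log n$ for every well-conditioned $\Sigma$. It has the optimal order if $\log n=O(\log p)$ and either $M^2=O(\log n)$ or $p=O(n/\log n)$. By (ii), Theorem 3 cannot be deduced from a property of the realized design that works for all $\beta$. Chen et al. (2026) found a related separation, for sparse recovery in the maximum norm, between signals chosen before and after the design.

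## 4 Examples

First, let $\Sigma_{\ell h}=\tau^{|\ell-h|}$ with fixed $\tau\in[0,1)$, which is the covariance used in the simulations of IKW. Any subset of the variables is a Gaussian Markov chain, so $\Sigma_{jj}^{-1}$ is tridiagonal. Let $\tau_1,\tau_2\in[0,\tau]$ be the correlations of $\ell$ with its neighbours in $j$, taken as 0 for a missing neighbour. Then
$$
\|(\Sigma_{jj}^{-1})_\ell\|_1=\frac1{1-\tau_1}+\frac1{1-\tau_2}-1\le\frac{1+\tau}{1-\tau}.
$$
Hence $M$ and the norms in (5) are bounded. The conjecture holds with a threshold of order $\log n$, and this order is optimal when $c>0$.

Second, let all correlations equal a fixed $\tau\in(0,1)$. Then
$$
\Sigma_{jj}^{-1}=\frac{1}{1-\tau}\Big\{I-\frac{\tau}{1+(p_j-1)\tau}\mathbf 1\mathbf 1'\Big\},\qquad \|(\Sigma_{jj}^{-1})_\ell\|_1\le\frac2{1-\tau}.
$$
A threshold of order $\log n$ again suffices, although the condition number of $\Sigma$ is of order $p$.

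Third, let $\Sigma_{1h}=\Sigma_{h1}=\tau/(p-1)^{1/2}$ for $h\ge2$, with fixed $\tau\in(0,1)$, and let all other correlations be zero. The eigenvalues lie in $[1-\tau,1+\tau]$, but
$$
M_1=\{1+\tau(p-1)^{1/2}\}/(1-\tau^2)^{1/2}.
$$
By Theorem 4, $j_*$ can be empty while the largest $T_\ell$ is of order at least $p/\log n$. Thus a condition number close to 1 does not give a logarithmic threshold.

## 5 Conclusions

We proved that, under a Gaussian design, sample and population residual covariances are nearly proportional at the least squares solution over any set. This provides a coordinatewise analysis of best subset selection without a signal gap. When $p/n\to c<1$, it also shows that the variables above an explicit threshold in the screening of IKW belong to the risk minimizing model.

The proofs use the normality of the rows, and they do not cover a term $\nu$ that depends on $X$. They concern global minimizers, up to the tolerance in (2), and not local ones. We have not evaluated the constants. Theorem 3 identifies a part of $j_*$; it does not assert that $j_*$ is itself one of the screened models. When $p$ is proportional to $n$ and $M$ is large, a factor $\log n$ remains between Theorems 3 and 4.

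## Appendix

We first record three standard facts. Matrices carry the Frobenius norm when Lipschitz functions are considered.

**Fact 1** (Ledoux, 2001). Let $G$ be standard normal, $F$ be 1-Lipschitz, and $m_0$ be a median of $F(G)$. For $t\ge0$, each of $Pr\{F(G)\ge m_0+t\}$ and $Pr\{F(G)\le m_0-t\}$ is at most $\exp(-t^2/2)$.

**Fact 2** (Davidson & Szarek, 2001). For an $n\times k$ matrix of independent $N(0,1)$ entries, the largest singular value exceeds $\sqrt n+\sqrt k+t$ with probability at most $\exp(-t^2/2)$. If $k\le n$, the smallest is below $\sqrt n-\sqrt k-t$ with probability at most $\exp(-t^2/2)$.

**Fact 3.** Let the coordinate pairs $(G_{1i},G_{2i})$ be independent and identically distributed centred normal pairs with equal variances, and let $\mathrm{Var}(G_{1i}-G_{2i})\le s^2$. If $F$ is 1-Lipschitz, then
$$
Pr\{F(G_1)-F(G_2)>2st\}\le\exp(-t^2/2).
$$

Fact 3 follows from the rotation argument of Maurey and Pisier (Pisier, 1986), which we recall. Write $G_2=\rho G(0)$ and $G_1=\rho G(\theta)$. Here $G(\phi)=G\cos\phi+\tilde G\sin\phi$ with independent standard normal $G$ and $\tilde G$, and $0\le\theta\le\pi$. Since $2\rho\sin(\theta/2)\le s$, we have $\rho\theta\le2s$. For smooth $F$, the difference is the integral over $[0,\theta]$ of $\rho\nabla F(\rho G(\phi))'\dot G(\phi)$, and $\dot G(\phi)$ is standard normal and independent of $G(\phi)$. By Jensen's inequality, its moment generating function at $x$ is at most $\exp(x^2\rho^2\theta^2/2)$. Smoothing and Markov's inequality complete the proof.

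### A.1 Proof of Theorem 1

In this subsection, $C$ denotes an absolute constant that may change from line to line.

The first lemma says that a minimum cannot increase much when one common Gaussian vector is replaced by a family of correlated ones. Its proof combines the second moment method with concentration, a device used by Frieze (1990). The second moment is bounded by integrating an envelope of a parametric family of densities, as in Shtarkov (1987).

**Lemma 1.** Let $v_1,\dots,v_K\in\mathbb R^d$ be unit vectors, and let $F_1,\dots,F_K$ be 1-Lipschitz functions on $\mathbb R^n$. Let $\xi\sim N_n(0,I_n)$, and let $W$ be an $n\times d$ matrix of independent $N(0,1)$ entries. If $m_1$ is a median of $\min_kF_k(\xi)$ and $m_2$ is a median of $\min_kF_k(Wv_k)$, then
$$
m_2\le m_1+4+(26\log n)^{1/2}.
$$

*Proof.* Put $A=\{z:\|z\|\le2\sqrt n,\ \min_kF_k(z)\le m_1\}$. By Markov's inequality, $Pr(\|\xi\|>2\sqrt n)\le1/4$, so $Pr(\xi\in A)\ge1/4$. Divide $A$ into disjoint Borel sets $A_1,\dots,A_K$ such that $F_k\le m_1$ on $A_k$.

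Let $\xi_1,\dots,\xi_K$ be independent standard normal vectors, independent of $W$. With $\alpha=(1-1/n)^{1/2}$, put
$$
Y_k=\alpha Wv_k+n^{-1/2}\xi_k,\qquad \tilde Y_k=n^{-1/2}Wv_k-\alpha\xi_k .
$$
For each $k$, these two vectors are independent and standard normal, and $Wv_k=\alpha Y_k+n^{-1/2}\tilde Y_k$. Let $S$ be the number of $k$ for which $Y_k\in A_k$ and $\|\tilde Y_k\|\le2\sqrt n$. For such a $k$, we have $\|Wv_k-Y_k\|\le4$. Hence
$$
S>0\ \Longrightarrow\ \min_kF_k(Wv_k)\le m_1+4 . \tag{A.1}
$$
Since the $A_k$ divide $A$, we have $3/16\le\mathrm E[S]\le1$.

For $k\ne l$, the vectors $(Y_k+Y_l)/\sqrt2$ and $(Y_k-Y_l)/\sqrt2$ are independent. Their covariance matrices are $(1\pm\alpha^2v_k'v_l)I_n$, and both variances lie in $[1/n,2]$. Round each variance up to a multiple of $n^{-2}$. This multiplies it by at most $1+1/n$.

If $x\le\tilde x$, the density of $N_n(0,xI_n)$ is at most $(\tilde x/x)^{n/2}$ times that of $N_n(0,\tilde xI_n)$. Therefore the density of $(Y_k,Y_l)$ is at most $e$ times one member of a fixed list of at most $4n^4$ probability densities. Let $f$ be the sum of this list. The sets $A_k\times A_l$ are disjoint, so
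$$
\mathrm E[S^2]\le\mathrm E[S]+e\sum_{k\ne l}\int_{A_k\times A_l}f\le1+4en^4\le12n^4 .
$$
It follows that $Pr(S>0)\ge(\mathrm E[S])^2/\mathrm E[S^2]\ge n^{-13}$.

The function $W\mapsto\min_kF_k(Wv_k)$ is 1-Lipschitz. If $m_2>m_1+4$, then (A.1) and Fact 1 give $n^{-13}\le\exp\{-(m_2-m_1-4)^2/2\}$. This proves the lemma. □

The second lemma describes the effect of a translation on a Gaussian minimum. For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$, and let $P_E^\perp=I-P_E$.

**Lemma 2.** Let $Z$ be an $n\times d$ matrix of independent $N(0,1)$ entries, and let $E\subset\mathbb R^d$ be a subspace. Let $V$ be a nonempty set of unit vectors with a common projection $P_Ev=q$. Let $w\in E$ satisfy
$$
s^2:=2q'w+\|w\|^2\ge\|w\|^2/2>0 . \tag{A.2}
$$
For $L\ge\log n$, with probability at least $1-4\exp(-L)$,
$$
\inf_{v\in V}\|Z(v+w)\|\ge(1+s^2)^{1/2}\inf_{v\in V}\|Zv\|-Cs\sqrt L .
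$$

*Proof.* We may assume that $V$ is finite, since both infima are limits along finite subsets that increase to a dense subset of $V$. Take $\xi$ and $W$ as in Lemma 1, with $Z$, $\xi$ and $W$ independent.

First, condition on $ZP_E^\perp$, which is independent of $(ZP_E,\xi)$. The function $z\mapsto\min_v\|Z(v-q)+z\|$ is then fixed and 1-Lipschitz. The coordinates of $Z(q+w)$ and $Zq+s\xi$ have the same variance $\|q\|^2+s^2$. Those of their difference have variance $\|w\|^2+s^2\le3s^2$. By Fact 3, with probability at least $1-\exp(-L)$,
$$
\min_v\|Z(v+w)\|\ge\min_v\|Zv+s\xi\|-5s\sqrt L . \tag{A.3}
$$

Second, condition on $Z$ and apply Lemma 1 to $F_v(z)=\|Zv/s+z\|$. Applying Fact 1 to both minima, we obtain, with probability at least $1-2\exp(-L)$,
$$
\min_v\|Zv+s\xi\|\ge\min_v\|(Z+sW)v\|-Cs\sqrt L . \tag{A.4}
$$

Third, the entries of $Z+sW$ and $(1+s^2)^{1/2}Z$ have the same variance, and those of their difference have variance at most $2s^2$. The function $Z\mapsto\min_v\|Zv\|$ is 1-Lipschitz. By Fact 3, with probability at least $1-\exp(-L)$,
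$$
\min_v\|(Z+sW)v\|\ge(1+s^2)^{1/2}\min_v\|Zv\|-4s\sqrt L . \tag{A.5}
$$
Combining (A.3)–(A.5) proves the lemma. □

We now put the regression problem in standard form. Condition on $\boldsymbol e$, and let $\sigma_e^2=\|\boldsymbol e\|^2/n$. Let $Z=(Z_1,g,g_0)$ be an $n\times(p+2)$ matrix of independent $N(0,1)$ entries, where $g$ and $g_0$ are single columns. Put
$$
Z^\circ=(Z_1,\ \sqrt n\,g/\|g\|,\ g_0).
$$
The assertion of Theorem 1 involves $X$ and $\boldsymbol e$ only through $X'X$, $X'\boldsymbol e$ and $\|\boldsymbol e\|$. The distribution of $X$ is invariant under rotations of $\mathbb R^n$. We may therefore take $X=Z_1\Sigma^{1/2}$ and $\boldsymbol e=\sigma_e\sqrt n\,g/\|g\|$. Then
$$
y-Xb=Z^\circ u(b),\qquad PE(b)=\|u(b)\|^2,\qquad u(b)=\big((\beta-b)'\Sigma^{1/2},\ \sigma_e,\ 0\big)'.
$$
Let $U=\{u(b):b\in\mathcal B\}$. Call $u\in U$ *nearly minimal* if $u\ne0$ and $\|Z^\circ u\|^2\le(1+1/n)\inf_{\tilde u\in U}\|Z^\circ\tilde u\|^2$. For such a $u$, write
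$$
\vartheta=\frac{\|Z^\circ u\|^2}{n\|u\|^2}.
$$

**Lemma 3.** Let $E$ be a subspace of dimension 1 or 2 in the span of the first $p$ coordinate vectors. Let $\log n\le L\le n$ and $\omega=(L/n)^{1/2}$. With probability at least $1-Cn^7\exp(-L)$, for every nearly minimal $u$ there is $\kappa\ge\vartheta/2$ such that
$$
\|P_E\{(Z^\circ)'Z^\circ u/n-\kappa u\}\|\le C\omega\|u\| . \tag{A.6}
$$

*Proof.* If $\inf_U\|u\|=0$, every nearly minimal $u$ has $Z^\circ u=0$, and $\kappa=0$ works. Otherwise, by homogeneity we may assume that $\inf_U\|u\|=1$. Then $\sigma_e\le1$.

*Step 1: reduction to a bounded set.* Fix $u_0\in U$ with $\|u_0\|\le2$, and let $f_0$ be the last coordinate vector. Define the events
$$
\mathcal A=\{\|Zx\|\le4\sqrt n\|x\|\text{ for all }x\in\mathrm{span}(E,f_0,u_0)\},\qquad
\mathcal N=\{|\,\|g\|-\sqrt n\,|\le n^{-1/2}\}.
$$
By Fact 2, $Pr(\mathcal A^c)\le\exp(-n)$. In Steps 1–4 we work on $\mathcal A\cap\mathcal N$. Then $\|(Z-Z^\circ)u\|\le n^{-1/2}$ for all $u\in U$, and $\|Z^\circ u_0\|\le9\sqrt n$.

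Let $u$ be nearly minimal. Then $\|Z^\circ u\|\le13\sqrt n$, so $\vartheta\le169$. Put
$$
\hat u=u/\|u\|,\qquad \gamma=P_E(Z^\circ)'Z^\circ\hat u/n .
$$
Since $Z$ and $Z^\circ$ agree on $E$, we have $\|\gamma\|\le4\sqrt\vartheta$. If $\vartheta\le1/n$, then (A.6) holds with $\kappa=\vartheta/2$. If $\vartheta>1/n$, then $\|u\|\le13\sqrt n$. It remains to treat vectors in this ball.

*Step 2: cells.* Let $\delta=1/(4n)$. We divide $\{u\in U:\|u\|\le13\sqrt n\}$ into at most $Cn^6$ nonrandom cells, according to the values of $P_Eu$ and $\|P_E^\perp u\|^2$. Each cell has a vector $\bar q\in E$ and a number $r\ge0$ such that its members satisfy
$$
\|P_Eu-\bar q\|\le\delta,\qquad r^2-\delta^2\le\|P_E^\perp u\|^2\le r^2 .
$$
For $u$ in the cell, define
$$
\bar u=\bar q+P_E^\perp u+(r^2-\|P_E^\perp u\|^2)^{1/2}f_0 .
$$
All these vectors have the same projection $\bar q$ onto $E$ and the same norm $\rho=(\|\bar q\|^2+r^2)^{1/2}$. The difference $\bar u-u$ lies in $\mathrm{span}(E,f_0)$ and has norm at most $2\delta$. Thus $\rho\ge3/4$, and every member of the cell satisfies
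$$
|\rho-\|u\||\le2\delta,\qquad \|Z\bar u-Z^\circ u\|\le3n^{-1/2}. \tag{A.7}
$$

Let $V$ be the set of the vectors $\bar u/\rho$, and let $q=\bar q/\rho$. Choose an orthonormal basis $f_1,f_2$ of $E$ with $q=\|q\|f_1$, omitting $f_2$ if $\dim E=1$. We use the test vectors
$$
w=\omega f_1,\qquad w=\pm\omega f_2,\qquad\text{and also } w=-\omega f_1\ \text{ if }\|q\|\le\omega/4 .
$$
Each satisfies (A.2), with $\omega^2/2\le s^2\le3$. Let $\mathcal G$ be the event that $\mathcal A$ holds and that the conclusion of Lemma 2 holds for all cells and all their test vectors. Then $Pr(\mathcal G^c)\le Cn^6\exp(-L)$.

*Step 3: an inequality at the minimizer.* On $\mathcal G\cap\mathcal N$, let $u$ be nearly minimal, and consider its cell and a test vector $w$. By near minimality, (A.7) and $\vartheta\le169$,
$$
\inf_{v\in V}\|Zv\|\ge\sqrt{n\vartheta}-Cn^{-1/2},\qquad
\inf_{v\in V}\|Z(v+w)\|\le\|Z^\circ(\hat u+w)\|+Cn^{-1/2}.
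$$
The second inequality is obtained by taking $v=\bar u/\rho$. Since $1/n\le Cs\omega$, Lemma 2 gives
$$
n^{-1/2}\|Z^\circ(\hat u+w)\|\ge\{\vartheta(1+s^2)\}^{1/2}-Cs\omega .
$$
The square of the left side is at most $\vartheta+2\gamma'w+16\omega^2$. For nonnegative numbers, $x_1\ge x_2-x_3$ implies $x_1^2\ge x_2^2-2x_2x_3$. Hence
$$
2\gamma'w\ge\vartheta s^2-C\sqrt\vartheta\,s\omega-16\omega^2\ge\vartheta s^2/2-C\omega^2 .
$$
As $s^2\ge2q'w$, the vector $z=\gamma-\vartheta q/2$ satisfies
$$
z'w\ge-C\omega^2\quad\text{for every test vector }w. \tag{A.8}
$$

*Step 4: choice of $\kappa$.* If $\|q\|\le\omega/4$, then (A.8) gives $\|z\|\le C\omega$, and we take $\kappa=\vartheta/2$. Otherwise, (A.8) gives $|z'f_2|\le C\omega$ and $z'f_1\ge-C\omega$, and we take
$$
\kappa=\vartheta/2+\max(z'f_1,0)/\|q\| .
$$
In both cases $\|\gamma-\kappa q\|\le C\omega$. Also, $\kappa\le C/\omega$ because $\|z\|\le C$. Since $\|q-P_E\hat u\|\le\|\bar u/\rho-\hat u\|\le C/n$, we obtain
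$$
\|\gamma-\kappa P_E\hat u\|\le C\omega+C/(n\omega)\le C\omega ,
$$
which is (A.6).

*Step 5: removal of $\mathcal N$.* The event $\mathcal N$ is independent of $Z^\circ$. By Stirling's formula, the density of $\|g\|$ is bounded below by a positive absolute constant on the interval that defines $\mathcal N$. Hence $Pr(\mathcal N)\ge1/(C\sqrt n)$.

Let $\mathcal H=\{Pr(\mathcal G\cap\mathcal N\mid Z^\circ)=0\}$. The conclusion of the lemma involves only $Z^\circ$, so it holds outside $\mathcal H$. Finally,
$$
Pr(\mathcal H)Pr(\mathcal N)=Pr(\mathcal H\cap\mathcal N)\le Pr(\mathcal G^c),
$$
so $Pr(\mathcal H)\le Cn^7\exp(-L)$. □

We can now prove Theorem 1. Let $\tilde a_k=(a_k'\Sigma^{1/2},0,0)'$, which is a unit vector. Apply Lemma 3 to $E=\mathrm{span}(\tilde a_k,\tilde a_l)$ for all $k,l\le m$, with $L=t+\log(Cm^2n^7)$. The assumption on $t$ ensures that $L\le n$. All these conclusions hold together with probability at least $1-\exp(-t)$.

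Let $u=u(b)$ be nearly minimal, and put
$$
\hat\psi_k=a_k'X'(y-Xb)/n,\qquad \psi_k=a_k'\Sigma(\beta-b)=\tilde a_k'u .
$$
Let $\Delta$ be the right side of (A.6). For every $k$ and $l$, there is $\kappa_{kl}\ge\vartheta/2$ with
$$
|\hat\psi_k-\kappa_{kl}\psi_k|\le\Delta,\qquad |\hat\psi_l-\kappa_{kl}\psi_l|\le\Delta .
$$
Choose $l$ to maximize $|\psi_l|$, and set $\kappa=\kappa_{ll}$. Then
$$
|\kappa-\kappa_{kl}|\,|\psi_k|\le|\kappa-\kappa_{kl}|\,|\psi_l|\le2\Delta ,
$$
so $|\hat\psi_k-\kappa\psi_k|\le3\Delta$ for all $k$. Since $\vartheta=RSS(b)/\{nPE(b)\}$, this proves (3) and (4). □

### A.2 Proofs of Theorem 2 and the corollaries

Here $C$ may depend on $\eta$. We keep the standard form of Appendix A.1.

For a model $j$ of size $k_n$, consider the subspace spanned by the $(p+1)$th coordinate vector and all $u(b)$ with $b$ supported on $j$. Its dimension is at most $k_n+2$. Apply Fact 2 to each of these subspaces with
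$$
t=\Big\{2\log\binom p{k_n}\Big\}^{1/2}+\eta\sqrt n/2 .
$$
By (A1), $\|Zx\|\ge\eta\sqrt n\|x\|/2$ on all of them, with probability at least $1-\exp(-\eta^2n/8)$.

We have $Z^\circ u(b)=Zx$, where $x$ is $u(b)$ with its $(p+1)$th coordinate multiplied by $\sqrt n/\|g\|$. This factor is at least $1/2$ with probability tending to 1. Let $X_h$ be the $h$th column of $X$. Using Fact 2 also for these columns, we have, with probability tending to 1,
$$
RSS(b)\ge\frac{\eta^2}{16}\,n\,PE(b)\ \text{ for all $k_n$-sparse $b$},\qquad \max_h\|X_h\|^2\le4n . \tag{A.9}
$$

Take any list of at most $n^3$ nonrandom sets $\mathcal B$. Apply Theorem 1 to each, with $t=4\log n$ and with $2p$ vectors $a$: the coordinate vectors and the vectors $\Omega_\ell/\Omega_{\ell\ell}^{1/2}$. By (3) and (A.9), $\kappa\ge\eta^2/32$ for $k_n$-sparse $b$. Thus, with probability tending to 1, every $k_n$-sparse $b$ that belongs to a set in the list and satisfies (2) for that set obeys
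$$
|a'\Sigma(\beta-b)|\le\frac Cn\Big[|a'X'(y-Xb)|+\{RSS(b)\log(np)\}^{1/2}\Big] \tag{A.10}
$$
for all these $a$. If $PE(b)=0$, then $b=\beta$ and (A.10) is trivial.

*Proof of Theorem 2.* Use the sets of $k$-sparse vectors, $k=0,\dots,k_n$. Then (A.10) applies to $b=\hat b_j$ for every best subset $j$ with $p_j\le k_n$.

For $h\in j$, we have $X_h'(y-X\hat b_j)=0$. The coordinates of $\Sigma(\beta-\hat b_j)$ in $j$ equal $\Sigma_{jj}$ times the restriction of $\beta_j-\hat b_j$ to $j$. Applying (A.10) to the coordinate vectors and multiplying by $\Sigma_{jj}^{-1}$ gives (5).

For any $h$, changing only the $h$th coordinate of $\hat b_j$ can lower the residual sum of squares by $\{X_h'(y-X\hat b_j)\}^2/\|X_h\|^2$. Therefore
$$
\max_h|X_h'(y-X\hat b_j)|\le2\{nD(j)\}^{1/2}. \tag{A.11}
$$
For $a=\Omega_\ell/\Omega_{\ell\ell}^{1/2}$, we have $\|a\|_1=M_\ell$ and $a'\Sigma(\beta-b)=(\beta_\ell-b_\ell)/\Omega_{\ell\ell}^{1/2}$. Now (A.10) and (A.11) give (6). □

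*Proof of Corollary 1.* With probability tending to 1, $RSS(\beta)\le2n\sigma_*^2$. Comparing $j$ with the support of $\beta$ then gives
$$
p_j\le n/(16\log p),\qquad RSS(j)\le Kn\sigma_*^2 .
$$
Condition (A1) holds for $k_n=\lfloor n/(16\log p)\rfloor$ and $\eta=1/2$. The model $j$ is a best subset, and its optimality gives $D(j)\le K\sigma_*^2\log p$. The result follows from (6), $M_\ell\ge1$ and $p\ge n$. □

*Proof of Corollary 2.* Condition (A1) holds with $k_n=p$ and $\eta=(1-\sqrt c)/2$. Let $x=\eta^2\sigma_*^2/32$. With probability tending to 1, $n\sigma_*^2/2\le\|\boldsymbol e\|^2\le2n\sigma_*^2$, and (A.9) then gives $RSS(b)\ge nx$ for all $b$.

Divide $[0,p\lambda]$ into intervals of length at most $x$, and divide $\mathbb R^p$ according to the interval that contains $\sum_\ell\pi(b_\ell)$. For large $n$, this needs at most $n^3$ sets. At a global minimizer $b$, $RSS(b)$ is within $x$ of its infimum over the set that contains $b$. Hence (2) holds for that set.

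As in (A.11), optimality gives $|X_h'(y-Xb)|\le2(n\lambda)^{1/2}$ for all $h$. Comparison with $\beta$ gives $RSS(b)\le2n\sigma_*^2+p\lambda$. We conclude by substituting these bounds into (A.10). □

### A.3 Proof of Theorem 3

Condition (A1) holds with $k_n=p$ and $\eta=(1-\sqrt c)/2$. Let $G=(X'X)^{-1}$ and $\hat\beta=GX'y$, so that $T_\ell=\hat\beta_\ell^2/(\hat\sigma^2G_{\ell\ell})$.

The variable $\|\boldsymbol e\|^2$ has mean $n\sigma^2$ and variance at most $4n\sigma^4$. By rotation invariance, $RSS(j_F)/\|\boldsymbol e\|^2$ and the ratios $(\hat\beta_\ell-\beta_\ell)/(\hat\sigma G_{\ell\ell}^{1/2})$ have the same joint distribution as for standard normal errors. The first is a beta variable with parameters $N/2$ and $p/2$, and the others are $t$ variables with $N$ degrees of freedom. Moreover, $\Omega_{\ell\ell}/G_{\ell\ell}\sim\chi^2_{N+1}$. It follows that $\hat\sigma/\sigma\to1$ in probability and that, with probability tending to 1,
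$$
T_\ell\le C\Big\{\frac{n\beta_\ell^2}{\sigma^2\Omega_{\ell\ell}}+\log n\Big\}\qquad(\ell\in j_F). \tag{A.12}
$$

The model $j_*$ is a best subset for the response $\mu_*=X\beta+\nu$. For this response, its residual sum of squares is at most
$$
Risk(j_F)\le\|\nu\|^2+p\sigma_*^2\le n\sigma^2 ,
$$
and adding one variable gains at most $\sigma_*^2$. Apply (6) with $\boldsymbol e=\nu$. The fitted coefficient of an excluded variable is zero. Hence, with probability tending to 1,
$$
\frac{n\beta_\ell^2}{\sigma^2\Omega_{\ell\ell}}\le C(M_\ell^2+\log n)\qquad(\ell\notin j_*). \tag{A.13}
$$
Together with (A.12), this proves the assertion for $j_*$.

A minimizer $j$ of $C_p$ or of the AIC is a best subset for the response $y$. Compare it with $j_F$ and with the models $j\cup\{h\}$. For $C_p$, this gives
$$
RSS(j)\le(N+2p)\hat\sigma^2,\qquad D(j)\le2\hat\sigma^2 .
$$
For the AIC, it gives
$$
RSS(j)\le e^2N\hat\sigma^2,\qquad D(j)\le\{1-\exp(-2/n)\}RSS(j)\le2e^2\hat\sigma^2 .
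$$
In both cases, (6) yields (A.13) with $j$ in place of $j_*$. □

### A.4 Proof of Theorem 4

Here $C,c_2,c_3,\dots$ are positive constants depending only on $c$ and $K$, with $K=1$ in (ii). By Fact 2, with probability tending to 1, the eigenvalues of $X'X$ lie in $[c_2n,9Kn]$. On this event,
$$
\mu_*'P_j\mu_*\le p_j\|X'\mu_*\|_\infty^2/(c_2n)\quad\text{for every }j .
$$
Since $Risk(j)-Risk(\emptyset)=p_j\sigma_*^2-\mu_*'P_j\mu_*$, we have
$$
\|X'\mu_*\|_\infty^2<c_2n\sigma_*^2\ \Longrightarrow\ j_*=\emptyset . \tag{A.14}
$$
Put $\zeta_\ell=\hat\beta_\ell/(\sigma_*G_{\ell\ell}^{1/2})$. Given $X$, this is normal with variance 1. Also, $T_\ell=\zeta_\ell^2\sigma_*^2/\hat\sigma^2$, and $\hat\sigma/\sigma_*\to1$ in probability.

(i) Choose $\ell$ with $M_\ell=M$, and let $d$ be the vector of signs of $\Omega_\ell$. Take
$$
\beta=\theta\sigma_*n^{-1/2}\Omega d,\qquad \theta^2=\frac{c_3}{1+(p/n)\log n}.
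$$
Then $\|\Sigma\beta\|_\infty\le\theta\sigma_*n^{-1/2}$ and $\beta'\Sigma\beta\le K\theta^2\sigma_*^2p/n$. By Bernstein's inequality for products of normal variables and a union bound, with probability tending to 1,
$$
\|X'\mu_*-n\Sigma\beta\|_\infty\le C(\beta'\Sigma\beta\cdot n\log n)^{1/2}.
$$
Hence $\|X'\mu_*\|_\infty^2\le Cc_3n\sigma_*^2$. For small $c_3$, (A.14) gives $j_*=\emptyset$.

The conditional mean of $\zeta_\ell$ is $\theta M\{\Omega_{\ell\ell}/(nG_{\ell\ell})\}^{1/2}$. Since $\Omega_{\ell\ell}/G_{\ell\ell}\sim\chi^2_{N+1}$,
$$
|\zeta_\ell|\ge c_4\theta M-O_p(1). \tag{A.15}
$$
The conditional covariance matrix of $(\zeta_1,\dots,\zeta_p)$ is at least $c_5I_p$, where $c_5=c_2/(9K)$. This vector is therefore the sum of an $N_p(0,c_5I_p)$ vector and an independent vector. Among intervals of a given length, the centred one has the largest standard normal probability. Consequently,
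$$
Pr\Big\{\max_h\zeta_h^2\le c_5\log p\ \Big|\ X\Big\}\le\{Pr(\chi_1^2\le\log p)\}^p\to0 . \tag{A.16}
$$
Combining (A.15) and (A.16) proves (i).

(ii) Let $d$ be the vector of signs of the first column of $G$, and take $\beta=\theta\sigma_*\sqrt n\,Gd$ with $\theta^2=c_2/2$. Then $X'\mu_*=\theta\sigma_*\sqrt n\,d$, so $j_*=\emptyset$ by (A.14).

The first column of $G$ is $G_{11}(1,-\hat\gamma')'$, where $\hat\gamma$ is the coefficient vector in the regression of $X_1$ on the other columns. Hence the conditional mean of $\zeta_1$ is
$$
\theta(nG_{11})^{1/2}(1+\|\hat\gamma\|_1)\ge\theta\|\hat\gamma\|_1/3 .
$$
Given the other columns, $\hat\gamma$ is centred normal. With probability tending to 1, its covariance matrix is at least $I_{p-1}/(9n)$. Enlarging the covariance matrix of a centred normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). By this and the law of large numbers, $\|\hat\gamma\|_1\ge p/(6\sqrt n)$ with probability tending to 1. Since $p/n\to c>0$, we obtain $T_1\ge c_1n$ with probability tending to 1. □

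## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, **6**, 170–176.

Bai, Z., Choi, K. P., Fujikoshi, Y. & Hu, J. (2026). KOO approach for scalable variable selection problem in large-dimensional regression. *Statist. Sinica*, **36**, 783–803.

Bellec, P. C. & Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, **28**, 713–743.

Bellec, P. C. & Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, **51**, 391–436.

Berk, R., Brown, L., Buja, A., Zhang, K. & Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.*, **41**, 802–837.

Celentano, M., Montanari, A. & Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, **51**, 2194–2220.

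Chen, Z., Li, J., Tian, K. & Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, Vol. I*, 317–366, North-Holland, Amsterdam.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.*, **81**, 171–175.

Gao, M. & Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Guo, Y., Zhu, Z. & Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Imori, S., Katayama, S. & Wakaki, H. Screening and selection methods in high-dimensional linear regression model. Manuscript.

Javanmard, A. & Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Ann. Statist.*, **46**, 2593–2622.

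Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

Loh, P.-L. & Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.*, **45**, 2455–2482.

Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math., **1206**, 167–241, Springer, Berlin.

Roy, S., Tewari, A. & Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

Shen, X., Pan, W. & Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. *J. Amer. Statist. Assoc.*, **107**, 223–232.

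Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.*, **23**, 175–186.

Vilucchio, M., Dandi, Y., Gerbelot, C. & Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. Preprint.

Zheng, X. & Loh, W.-Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.*, **90**, 151–156.

Zhu, Z. & Wu, S. (2021). On sure early selection of the best subset. arXiv:2107.06939.
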